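\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\title{Tube-Based Model Predictive Control with Finite-Step Terminal Sets:\\ A Short Stability Proof for LPV Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short proof of the stability theorem of Hanema, Lazar and T\'oth for tube-based MPC of LPV systems with periodically contractive terminal sets.
The setting is theirs: the scheduling predictions are nested, the tube parameterization admits scaled terminal sets and restrictions of control laws, and the costs obey $\mathcal{K}_\infty$-bounds.
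Their Lyapunov analysis of the terminal set dynamics is replaced by one scalar inequality between successive terminal weights, which holds because their weights form an arithmetic progression.
The same argument allows the weights to be divided by the period.
As in the original proof, the constant that scales the weights must bound the stage cost of the local controller.
An example shows that one printed formula for this constant does not suffice if it is read literally.
\end{abstract}

% ==============================================================================

\section{Introduction}

A \emph{linear parameter-varying} (LPV) system $x(k+1)=A(\theta(k))x(k)+Bu(k)$ depends on a \emph{scheduling variable} $\theta$ whose present value is known and whose future is uncertain.
In \emph{tube model predictive control} (TMPC), this uncertainty is handled by optimizing a sequence of sets that encloses all possible trajectories, together with a control law on each set.
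To obtain stability, the last set is constrained to lie in a terminal set and is charged a terminal cost.

Tubes were developed for additive disturbances in, among others, \cite{Langson2004,Rakovic2012a}.
They were used for stabilization of the origin in \cite{Brunner2013} and for LPV systems in \cite{Hanema2016}.
Hanema, Lazar and T\'oth \cite[Theorem~13]{Hanema2017} proved asymptotic stability when the terminal sets contract only once every $M$ steps.
Their proof introduces the set-valued dynamics of the local controller and bounds a set-gauge function along these dynamics (Lemmas~2 and~9 there).
It then adapts a converse Lyapunov construction from \cite{Geiselhart2014}, finds the worst of the $M$ resulting decay rates, and rescales (Proposition~10 and Corollary~11).
Finally, it estimates the cost of a shifted tube (from Proposition~8) and invokes a Lyapunov theorem for time-varying systems.
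We know of no shorter proof for general $M$.
The closest later work \cite{Hanema2020} allows richer parameterizations, but only $M=1$.

The proof given here starts from the observation that the terminal cost depends on the last set of the tube through a single number, namely the least $\gamma$ for which that set fits into $\gamma$ times the terminal set.
The last set can therefore be enlarged to this multiple free of charge, and the tube can be continued by a multiple of the next terminal set.
What remains to be checked is that the drop in terminal weight pays for one more stage.
For the weights of \cite{Hanema2017} this drop is a constant, which can be read off from their formula.
No set-valued dynamics, Lyapunov function on sets, or decay rates are needed, and no external theorem is used.
We obtain uniform asymptotic stability for every period and every horizon, under the hypotheses that the original proof uses.
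Two of these need more care than they receive in \cite{Hanema2017}: control laws must be allowed to be restricted, and the constant in the terminal cost must bound the stage cost of the local controller (Remark~\ref{rem:hyp}).

Several ingredients are borrowed.
Shifting the optimal solution is the classical MPC argument \cite{Mayne2000} and is also used in \cite{Hanema2017}.
The view of a terminal cost as the cost of an infinite tail goes back at least to \cite{Rawlings1993}.
Terminal costs built from gauge functions appear for nominal systems in \cite{Rakovic2012b,Grammatico2012,Leung2026}, and periodic terminal decrease conditions appear in, e.g., \cite{Xu2024}.
Propagating a scaling factor in place of a set is the principle of homothetic tubes \cite{Rakovic2012a}, and for $M=1$ the successor tube of \cite[Lemma~24]{Hanema2020} ends inside two multiples of the terminal set.
Our contribution is the reduction of the finite-step theorem to the scalar condition \eqref{eq:W} below.

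Section~2 fixes the setting and Section~3 states the theorem.
Section~4 treats homothetic tubes, and Section~5 shows on a scalar example what happens when the weights are too small.
The main proof, which is in the Appendix, does not depend on Sections~4 and~5.

% ==============================================================================

\section{Preliminaries}

\subsection{Notation and basic definitions}

We write $\mathbb{N}_{[a,b]}$ for the integers from $a$ to $b$, and $\|\cdot\|$ for the $\infty$-norm.
A PC-set is a compact convex set with the origin in its interior.
The class $\mathcal{K}_\infty$ consists of the increasing homeomorphisms of $[0,\infty)$.
For a PC-set $S$, the set-gauge \cite{Hanema2017} of a nonempty bounded set $X$ is
\[
    \Psi_S(X):=\inf\{\gamma\geq 0\mid X\subseteq\gamma S\}.
\]
Since $S$ is compact, the infimum is attained, that is, $X\subseteq\Psi_S(X)S$.

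\subsection{Problem setup}

The system is
\begin{equation}\label{eq:sys}
    x(k+1)=A(\theta(k))x(k)+Bu(k),\qquad \theta(k)\in\Theta,
\end{equation}
where $x(k)$ and $\theta(k)$ are known at time $k$.
The state and input constraints are given by PC-sets $\mathbb{X}$ and $\mathbb{U}$.
For weighting matrices $Q$ and $R$, the stage cost of a control law $\Pi$ on a set of states $X$ and a scheduling set $\Theta'\subseteq\Theta$ is
\begin{equation}\label{eq:stage}
    \ell(X,\Pi,\Theta'):=\sup_{(x,\theta)\in X\times\Theta'}\bigl(\|Qx\|+\|R\,\Pi(x,\theta)\|\bigr).
\end{equation}
It cannot increase when $X$ or $\Theta'$ is replaced by a subset.

\subsection{Finite-step contraction}

Fix an integer $M\geq1$ and $\lambda\in[0,1)$.
Put $\mu_j:=1$ for $j\in\mathbb{N}_{[0,M-2]}$ and $\mu_{M-1}:=\lambda$.
Throughout, the subscripts of $\mu$, $S$, $\kappa$, $\Psi$, $\bar\ell$ and $w$ are read modulo $M$.

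\begin{defn}\label{def:contr}
PC-sets $S_0,\dots,S_{M-1}\subseteq\mathbb{X}$ are controlled $(M,\lambda)$-contractive, with local controllers $\kappa_j:S_j\times\Theta\to\mathbb{U}$, if for every $j$
\begin{equation}\label{eq:contr}
    \forall(x,\theta)\in S_j\times\Theta:\quad A(\theta)x+B\kappa_j(x,\theta)\in\mu_jS_{j+1}.
\end{equation}
\end{defn}

Such sets and controllers are fixed from now on, together with numbers
\begin{equation}\label{eq:lbar}
    \bar\ell_j\geq\ell(S_j,\kappa_j,\Theta),\qquad \bar\ell:=\max_j\bar\ell_j.
\end{equation}
We abbreviate $\Psi_j:=\Psi_{S_j}$.
For $\gamma\in[0,1]$, the scaled controller on $\gamma S_j\times\Theta$ is defined by $\kappa_j^\gamma(\gamma x,\theta):=\gamma\kappa_j(x,\theta)$.
In \cite{Hanema2017} each $\kappa_j$ is positively homogeneous, so that $\kappa_j^\gamma$ is simply its restriction.

% ==============================================================================

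\section{TMPC with finite-step terminal weights}

Let $N\geq1$ be the horizon.
At time $k$, the controller is given nonempty sets $\mathbf{\Theta}_k=(\Theta_{0|k},\dots,\Theta_{N-1|k})$ of anticipated scheduling values.
The tube parameterization is described by families $\mathcal{P}_k$ of admissible \emph{stages} $(X,\Pi)$, each consisting of a set of states and a control law on that set.

\begin{defn}\label{def:tube}
A tube at time $k$ consists of stages $(X_i,\Pi_i)\in\mathcal{P}_{k+i}$, $i\in\mathbb{N}_{[0,N-1]}$, followed by the set $X_N$ of some stage in $\mathcal{P}_{k+N}$.
It is feasible for the state $x$ if $X_0=\{x\}$, $X_N\subseteq S_{k+N}$, and for all $i\in\mathbb{N}_{[0,N-1]}$
\begin{equation}\label{eq:tube}
    \forall(y,\theta)\in X_i\times\Theta_{i|k}:\quad
    \Pi_i(y,\theta)\in\mathbb{U},\quad A(\theta)y+B\Pi_i(y,\theta)\in X_{i+1}\cap\mathbb{X}.
\end{equation}
\end{defn}

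Given terminal weights $w_0,\dots,w_{M-1}\geq0$, the controller solves
\begin{equation}\label{eq:mpc}
    V(k,x,\mathbf{\Theta}_k):=\min\ \sum_{i=0}^{N-1}\ell(X_i,\Pi_i,\Theta_{i|k})+w_{k+N}\Psi_{k+N}(X_N)
\end{equation}
over the tubes that are feasible for $x=x(k)$.
It applies $u(k)=\Pi_0(x(k),\theta(k))$ from any minimizer.
As in \cite{Hanema2017}, the minimum is taken to be attained whenever the problem is feasible.

\begin{assum}\label{ass:sched}
For all $k$, we have $\theta(k)\in\Theta_{0|k}$, every $\Theta_{i|k}$ lies in $\Theta$, and $\Theta_{i|k+1}\subseteq\Theta_{i+1|k}$ for $i\in\mathbb{N}_{[0,N-2]}$.
\end{assum}

\begin{assum}\label{ass:para}
(i) For all $k$ and $\gamma\in[0,1]$, we have $(\gamma S_k,\kappa_k^\gamma)\in\mathcal{P}_k$.
(ii) An admissible stage may be reused on a smaller scheduling set and, as the first stage of a tube, may be restricted to any one of its states.
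\end{assum}

\begin{assum}\label{ass:bounds}
There are $s_1,s_2\in\mathcal{K}_\infty$ such that, for all $(k,x,\mathbf{\Theta}_k)$ and every corresponding feasible tube,
$s_1(\|x\|)\leq\ell(X_0,\Pi_0,\Theta_{0|k})$ and $V(k,x,\mathbf{\Theta}_k)\leq s_2(\|x\|)$.
\end{assum}

All that we require of the terminal weights is
\begin{equation}\label{eq:W}
    \forall j:\quad w_j-\mu_jw_{j+1}\geq\bar\ell_j.
\end{equation}
The terminal cost of \cite[Theorem~13]{Hanema2017} is the one with
\begin{equation}\label{eq:hlt}
    w_j=\frac{\bar\ell}{1-\varrho}\bigl(M-(1-\lambda)j\bigr),\quad j\in\mathbb{N}_{[0,M-1]},
    \qquad \varrho=1-\frac{1-\lambda}{M}.
\end{equation}
This expression drops by $M\bar\ell$ when $j$ increases by one, and its value at $j=M$ is $\lambda w_0$.
Hence $w_j-\mu_jw_{j+1}=M\bar\ell$ for every $j$, and \eqref{eq:W} holds.\footnote{%
The value of $\varrho$ in \eqref{eq:hlt} is the one computed in \cite{Hanema2017}.
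Any other $\varrho\in[0,1)$ with the decrease property stated in \cite[Proposition~10(iii)]{Hanema2017} is covered too, because the proof of Theorem~\ref{thm:main} works for any $\mu_j\in[0,1]$ satisfying \eqref{eq:contr}.
With the least such $\mu_j$, that property at the set $S_j$ reads $\mu_jw_{j+1}\leq\varrho w_j$, whence $w_j-\mu_jw_{j+1}\geq(1-\varrho)w_j\geq\bar\ell$.}

\begin{thm}\label{thm:main}
Let \eqref{eq:contr}, \eqref{eq:lbar} and Assumptions~\ref{ass:sched}--\ref{ass:bounds} hold.
Let the weights be those in \eqref{eq:hlt}, or any nonnegative weights satisfying \eqref{eq:W}.
If \eqref{eq:mpc} is feasible at time $k_0$, then for all $k\geq k_0$ it is feasible, $u(k)\in\mathbb{U}$, $x(k+1)\in\mathbb{X}$, and
\begin{equation}\label{eq:KL}
    \|x(k)\|\leq\bigl(s_1^{-1}\circ s_2\circ s_1^{-1}\bigr)\left(\frac{s_2(\|x(k_0)\|)}{k-k_0+1}\right).
\end{equation}
In particular, the origin is asymptotically stable, uniformly in the initial time and the scheduling signal, and it attracts every feasible initial state.
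\end{thm}

\begin{rem}\label{rem:hyp}
Assumptions~\ref{ass:sched}, \ref{ass:para}(i) and~\ref{ass:bounds} are the parts of \cite[Assumptions~6, 7 and~12]{Hanema2017} that we need, together with the convention that $\Theta_{0|k}$ contains the measured value.
Assumption~\ref{ass:para}(ii) is not listed there, but it is used when the shifted tube is formed in the proof of \cite[Proposition~8]{Hanema2017}.
Likewise, \eqref{eq:lbar} is the property of $\bar\ell$ used in the original stability proof, and the computation in \cite[Eq.~(14)]{Hanema2017} delivers it.
The formula \cite[Eq.~(8)]{Hanema2017} also delivers it if the input in that formula may depend on $\theta$.
If one input must serve for all $\theta$, as printed, then \eqref{eq:lbar} can fail, and so can stability (Section~\ref{sec:example}).
\end{rem}

Iterating \eqref{eq:W} shows that its least nonnegative solution is
\begin{equation}\label{eq:wstar}
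    w_j^\star=\bar\ell_j+\mu_j\bar\ell_{j+1}+\mu_j\mu_{j+1}\bar\ell_{j+2}+\cdots
    =\frac{1}{1-\lambda}\Biggl(\sum_{i=j}^{M-1}\bar\ell_i+\lambda\sum_{i=0}^{j-1}\bar\ell_i\Biggr),
    \quad j\in\mathbb{N}_{[0,M-1]}.
\end{equation}
This series adds up the stage cost bounds along the infinite tube $S_j,\ \mu_jS_{j+1},\ \mu_j\mu_{j+1}S_{j+2},\dots$
When every $\bar\ell_i$ is replaced by $\bar\ell$, its sum is exactly $1/M$ times the weight \eqref{eq:hlt}.
Lowering the weights preserves Assumption~\ref{ass:bounds}, so the terminal cost of \cite{Hanema2017} may be divided by $M$.

% ==============================================================================

\section{Implementation details}\label{sec:impl}

When $Q$ is nonsingular, stability can be obtained without checking Assumption~\ref{ass:bounds}.
The argument is the usual local bound on the value function; compare \cite[proof of Theorem~9]{Xu2024}.

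\begin{prop}\label{prop:exp}
Let \eqref{eq:contr}, \eqref{eq:lbar}, \eqref{eq:W} and Assumptions~\ref{ass:sched} and~\ref{ass:para} hold.
Then \eqref{eq:mpc} is feasible for all $x\in S_k$, with $V(k,x,\mathbf{\Theta}_k)\leq w_k\Psi_k(\{x\})$.
Suppose also that $Q$ is nonsingular, and choose $a,r>0$ such that $\|Qx\|\geq a\|x\|$ for all $x$ and every $S_j$ contains the ball $\{\|x\|\leq r\}$.
Then every closed-loop trajectory that is feasible at time $k_0$, with optimal cost $V_{k_0}$, satisfies
\begin{equation}\label{eq:exp}
    \|x(k)\|\leq C\Bigl(1-\frac1C\Bigr)^{k-k_0}\|x(k_0)\|,\qquad
    C:=\frac{\max\{w_0,\dots,w_{M-1},V_{k_0}\}}{ar}\geq1,
\end{equation}
for all $k\geq k_0$.
If $x(k_0)\in S_{k_0}$, then $C=\max_jw_j/(ar)$ does not depend on the trajectory.
\end{prop}

Now let $A(\cdot)$ be affine, and let $\mathbb{X}$, $\mathbb{U}$, $\Theta$, $\Theta_{i|k}$ and $S_j$ be polytopes.
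The implementation in \cite[Section~4]{Hanema2017} uses homothetic sets $X_i=z_i+\alpha_iS_{k+i}$ with $\alpha_i\geq0$.
It assigns an input $u^{(p,l)}$ to each pair of vertices $(x^p,\theta^l)$ of $X_i$ and $\Theta_{i|k}$, and it evaluates \eqref{eq:stage} and \eqref{eq:tube} at these pairs only.
The result is a linear program (LP).

To apply our results, let $\mathcal{P}_k$ consist of all sets $z+\alpha S_k$, $\alpha\geq0$, with \emph{arbitrary} control laws.
Assumption~\ref{ass:para} is then immediate.
Sampling a feasible tube at the vertices gives a feasible point of the LP of no greater cost.
Conversely, given a feasible point of the LP, write $x=\sum_p\zeta_px^p$ and $\theta=\sum_l\eta_l\theta^l$ as convex combinations and set $\Pi_i(x,\theta):=\sum_{p,l}\zeta_p\eta_lu^{(p,l)}$.
Then
\[
    A(\theta)x+B\Pi_i(x,\theta)=\sum_{p,l}\zeta_p\eta_l\bigl(A(\theta^l)x^p+Bu^{(p,l)}\bigr),
\]
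so by convexity this tube is feasible and has no greater cost.
Thus every minimizer of the LP gives a minimizer of \eqref{eq:mpc}.
In the same way, inputs in $\mathbb{U}$ that satisfy \eqref{eq:contr} at the vertices of $S_j\times\Theta$ define a controller $\kappa_j$, and their largest vertex cost is a valid $\bar\ell_j$.
This proves the following form of \cite[Corollary~15]{Hanema2017}.

\begin{cor}
For affine $A(\cdot)$, polytopic data and nonsingular $Q$, and under \eqref{eq:contr}, \eqref{eq:lbar}, \eqref{eq:W} and Assumption~\ref{ass:sched}, homothetic TMPC with vertex controls is recursively feasible and satisfies \eqref{eq:exp}.
\end{cor}

% ==============================================================================

\section{Numerical example}\label{sec:example}

Consider $x(k+1)=\theta(k)x(k)+u(k)$ with $\mathbb{X}=\mathbb{U}=\Theta=S_j=[-1,1]$.
Take homothetic tubes, $N=1$, $\Theta_{0|k}=\{\theta(k)\}$, $Q=q>0$ and $R=1$.
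The controllers $\kappa_j(x,\theta)=-(1-\mu_j)\theta x$ satisfy \eqref{eq:contr}, and they give
\[
    \bar\ell_j=q+1-\mu_j,\qquad w_j^\star=1+q\Bigl(\frac{M}{1-\lambda}-j\Bigr),\qquad j\in\mathbb{N}_{[0,M-1]}.
\]
Problem \eqref{eq:mpc} minimizes $q|x|+|u|+w_{k+1}|\theta x+u|$ subject to $|u|\leq1$ and $|\theta x+u|\leq1$.
Choosing for $u$ the point of $\mathbb{U}$ nearest to $-\theta x$ shows that Assumption~\ref{ass:bounds} holds for any weights, with $s_1(\xi)=q\xi$ and $s_2(\xi)=(q+1+\max_jw_j)\xi$.

If all weights are below $1$, then $u=0$ is the only optimal input for $x\in\mathbb{X}$, because
\[
    |u|+w|\theta x+u|\geq w|\theta x|+(1-w)|u|.
\]
For $\theta\equiv1$ the state is then constant, and the origin is not attractive.
This has two consequences.

First, for any $c\in[0,1)$, the weights $cw_j^\star$ are all below $1$ once $q$ is small enough.
So, whatever $M$ and $\lambda$ are, the weights \eqref{eq:wstar} cannot in general be reduced by a common factor.

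Second, let $M=1$, $\lambda=1/3$ and $q=1$.
Read literally, \cite[Eq.~(8)]{Hanema2017} defines $\bar\ell_0$ as the maximum of $|x|+|u|$ over the pairs with $|\theta x+u|\leq1/3$ for all $\theta\in\Theta$.
This maximum is $1/3$, whereas the stage cost of $\kappa_0$ is $5/3$.
Formula \eqref{eq:hlt} would then give $w_0=1/2$, which does not stabilize asymptotically.
This is why we define $\bar\ell_j$ by \eqref{eq:lbar}.

% ==============================================================================

\section{Conclusion}

Under the hypotheses used in its original proof, the finite-step stability theorem for LPV tube MPC follows from a scalar inequality on the terminal weights, one shift of the optimal tube, and a telescoping sum.
The inequality also identifies the known terminal cost as $M$ times the sum of a geometric tail, and shows that the factor $M$ can be dropped.
The effect of the smaller weights on closed-loop performance has not been studied here.

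% ==============================================================================

\section*{Appendix. Proofs}

Along a closed-loop trajectory, write $V_k:=V(k,x(k),\mathbf{\Theta}_k)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The weights \eqref{eq:hlt} were shown to satisfy \eqref{eq:W}, so we use only \eqref{eq:W}.

\emph{Scale.}
Let $\gamma\in[0,1]$.
The controller $\kappa_j^\gamma$ takes values in $\gamma\mathbb{U}\subseteq\mathbb{U}$.
Multiplying \eqref{eq:contr} by $\gamma$ shows that, for every $\theta\in\Theta$, it steers $\gamma S_j$ into $\gamma\mu_jS_{j+1}\subseteq S_{j+1}\subseteq\mathbb{X}$.
By \eqref{eq:lbar} and \eqref{eq:W},
\begin{equation}\label{eq:key}
    \ell(\gamma S_j,\kappa_j^\gamma,\Theta)+w_{j+1}\Psi_{j+1}(\gamma\mu_jS_{j+1})
    \leq\gamma\bar\ell_j+\gamma\mu_jw_{j+1}\leq\gamma w_j.
\end{equation}

\emph{Shift.}
Take the optimal tube used at time $k$.
By \eqref{eq:tube}, $u(k)\in\mathbb{U}$ and $x(k+1)\in X_1\cap\mathbb{X}$.
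Put $j:=k+N$ and $\gamma:=\Psi_j(X_N)\leq1$, so that $X_N\subseteq\gamma S_j$ and the terminal cost is $\gamma w_j$.
Form the list of $N$ stages and one last set
\[
    (X_1,\Pi_1),\ \dots,\ (X_{N-1},\Pi_{N-1}),\ (\gamma S_j,\kappa_j^\gamma),\ \gamma\mu_jS_{j+1},
\]
and restrict its first stage to $x(k+1)$.
(If $N=1$, the list starts with $\gamma S_j\supseteq X_1$.)
By Assumption~\ref{ass:para}, this is a tube at time $k+1$.
The inherited stages still satisfy \eqref{eq:tube} and cost no more than before, since their domains can only have shrunk (Assumption~\ref{ass:sched}) and their target sets can only have grown.
By the previous paragraph, the new stage and the last set meet their constraints, and together they cost at most the old terminal cost $\gamma w_j$.
Hence \eqref{eq:mpc} is feasible at time $k+1$, and
\begin{equation}\label{eq:descent}
    V_{k+1}\leq V_k-\ell(X_0,\Pi_0,\Theta_{0|k}).
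\end{equation}

\emph{Sum.}
Adding up \eqref{eq:descent} and using $V\geq0$ and Assumption~\ref{ass:bounds} gives
\[
    \sum_{t=k_0}^{k}s_1(\|x(t)\|)\leq V_{k_0}\leq s_2(\|x(k_0)\|).
\]
So some $t\in\mathbb{N}_{[k_0,k]}$ has $s_1(\|x(t)\|)\leq s_2(\|x(k_0)\|)/(k-k_0+1)$.
For this $t$, we have $s_1(\|x(k)\|)\leq V_k\leq V_t\leq s_2(\|x(t)\|)$, and \eqref{eq:KL} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:exp}]
The first two steps above did not use Assumption~\ref{ass:bounds}, so recursive feasibility, \eqref{eq:key} and \eqref{eq:descent} are available.
For $x\in S_k$, put $\gamma_0:=\Psi_k(\{x\})$ and $\gamma_{i+1}:=\mu_{k+i}\gamma_i$.
The sets $\gamma_iS_{k+i}$ with the controllers $\kappa_{k+i}^{\gamma_i}$ form a feasible tube once the first stage is restricted to $x$.
Applying \eqref{eq:key} $N$ times bounds its cost by $\gamma_0w_k$.
This proves the first claim, and with it the last one.

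Let $Q$ be nonsingular.
Then $C\geq1$, since $w_j\geq\bar\ell_j\geq ar$.
If $\|x(k)\|\leq r$, the first claim gives $V_k\leq w_k\|x(k)\|/r$.
Otherwise, \eqref{eq:descent} gives $V_k\leq V_{k_0}\leq V_{k_0}\|x(k)\|/r$.
In both cases
\[
    a\|x(k)\|\leq V_k\leq aC\|x(k)\|.
\]
By \eqref{eq:descent}, $V_{k+1}\leq V_k-a\|x(k)\|\leq(1-1/C)V_k$, and iterating yields \eqref{eq:exp}.
\end{proof}

% ==============================================================================

\begin{thebibliography}{99}

\bibitem{Langson2004}
W.~Langson, I.~Chryssochoos, S.~V. Rakovi\'c, and D.~Q. Mayne, ``Robust model predictive control using tubes,'' \emph{Automatica}, vol.~40, pp.~125--133, 2004.

\bibitem{Rakovic2012a}
S.~V. Rakovi\'c, B.~Kouvaritakis, R.~Findeisen, and M.~Cannon, ``Homothetic tube model predictive control,'' \emph{Automatica}, vol.~48, pp.~1631--1638, 2012.

\bibitem{Brunner2013}
F.~D. Brunner, M.~Lazar, and F.~Allg\"ower, ``An explicit solution to constrained stabilization via polytopic tubes,'' in \emph{Proc. 52nd IEEE Conference on Decision and Control}, 2013.

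\bibitem{Hanema2016}
J.~Hanema, R.~T\'oth, and M.~Lazar, ``Tube-based anticipative model predictive control for linear parameter-varying systems,'' in \emph{Proc. 55th IEEE Conference on Decision and Control}, 2016.

\bibitem{Hanema2017}
J.~Hanema, M.~Lazar, and R.~T\'oth, ``Stabilizing tube-based model predictive control: Terminal set and cost construction for LPV systems (extended version),'' arXiv:1702.05393, 2017. Statement and equation numbers refer to this version.

\bibitem{Geiselhart2014}
R.~Geiselhart, R.~H. Gielen, M.~Lazar, and F.~R. Wirth, ``An alternative converse Lyapunov theorem for discrete-time systems,'' \emph{Systems \& Control Letters}, vol.~70, pp.~49--59, 2014.

\bibitem{Hanema2020}
J.~Hanema, M.~Lazar, and R.~T\'oth, ``Heterogeneously parameterized tube model predictive control for LPV systems,'' \emph{Automatica}, vol.~111, 2020. Numbering as in arXiv:1910.08449.

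\bibitem{Mayne2000}
D.~Q. Mayne, J.~B. Rawlings, C.~V. Rao, and P.~O.~M. Scokaert, ``Constrained model predictive control: Stability and optimality,'' \emph{Automatica}, vol.~36, pp.~789--814, 2000.

\bibitem{Rawlings1993}
J.~B. Rawlings and K.~R. Muske, ``The stability of constrained receding horizon control,'' \emph{IEEE Transactions on Automatic Control}, vol.~38, pp.~1512--1516, 1993.

\bibitem{Rakovic2012b}
S.~V. Rakovi\'c and M.~Lazar, ``Minkowski terminal cost functions for MPC,'' \emph{Automatica}, vol.~48, pp.~2721--2725, 2012.

\bibitem{Grammatico2012}
S.~Grammatico and G.~Pannocchia, ``Linear model predictive control based on polyhedral control Lyapunov functions: Theory and applications,'' arXiv:1208.2429, 2012.

\bibitem{Leung2026}
J.~Leung and A.~P. Vinod, ``A set-based approach for stable MPC with Minkowski cost functions,'' in \emph{Proc. American Control Conference}, 2026, pp.~571--577.

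\bibitem{Xu2024}
D.~Xu and M.~Lazar, ``Finite control set model predictive control with limit cycle stability guarantees,'' arXiv:2407.07615, 2024.

\end{thebibliography}

\end{document}
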